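# Dense Receivers in an Analytic Noise Field Approach Full Cooperation over Gaussian Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real Gaussian broadcast channel with noiseless feedback is studied when the noises, white in time and of unit variance, are samples of a spatial field. It is shown that if the covariance function is real analytic on a connected domain, and the receivers become dense in it, then at every fixed power $P$ the sum capacity converges to the capacity under joint decoding by all receivers. For a stationary analytic field the limit is $\frac12\log(1+P/\rho)$, where $\rho$ is the variance of the spatially constant part of the noise, and it is infinite if $\rho=0$. For stationary fields on a bounded interval with a regularly decaying spectral density, the joint decoding capacity is approached if and only if the logarithmic integral of the density diverges. The code combines linear quadratic Gaussian control with a nonlinear alignment of the fed-back noise. It also shows, with no genericity assumption, that a family of covariance matrices of bounded rank has bounded pre-log exactly when its noise vectors can be covered by boundedly many affine hyperplanes missing the origin. By contrast, with unit noise variances no linear feedback code exceeds the sum rate $\log(1+P)$.

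## I. Introduction

Consider a sender with $k$ independent messages for $k$ separate receivers. Each receiver hears the transmitted signal in additive white Gaussian noise (AWGN) and returns its output over a noiseless feedback link. If the receivers could pool their outputs, they would form an antenna array and could use the correlation of their noises to cancel part of them. The capacity of this array, the *cooperative capacity*, is an upper bound on the sum capacity of the broadcast channel (BC).

Feedback enlarges the capacity region of some broadcast channels [2], including Gaussian ones [3]. Ardestanizadeh, Minero, and Franceschetti [1] derived a linear code from linear quadratic Gaussian (LQG) control, and interpreted its gain as cooperation that feedback establishes among the receivers. For independent noises their code reaches the cooperative capacity as the power tends to infinity. Gastpar, Lapidoth, Steinberg, and Wigger [6] proved the same high-power statement for two receivers with any nonsingular noise covariance. It is natural to ask how much cooperation feedback can establish at a *fixed* power, and which property of the noise correlation decides this.

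In this paper, we study this question for many receivers placed in a spatial noise field. The channel is real and all noises have unit variance.

First, we show that the cooperation can be complete. If the covariance function is real analytic on a connected domain and the receivers become dense in it, the sum capacity converges to the cooperative capacity at every power (Theorem 2). This covers spatially bandlimited noise and the Gaussian kernel. The covariance matrices may be nonsingular for every $k$, so the gain does not come from the pre-log.

Conversely, on a bounded domain full cooperation requires that arbitrarily small neighborhoods of one point cancel as much noise as the whole domain (Theorem 3). For stationary fields on an interval with a regularly decaying spectral density $S$, the two results meet. Full cooperation is approached exactly when
$$\int \frac{\log S(\omega)}{1+\omega^2}\,d\omega=-\infty$$
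(Theorem 4). This is Krein's condition for a stationary process to be perfectly predictable [17]. Nonlinear use of the feedback is essential, since linear feedback codes at most double the no-feedback sum capacity, whatever the correlation (Theorem 5).

Next, we turn to noises of finite rank. In [1] the pre-log is bounded by $k-r+1$ for rank $r$, and particular matrices attaining this bound are given. These are complex in general, as noted in [6], where the real rank-one case is solved; the two-receiver case goes back to [5]. We prove a lower bound for *every* real covariance matrix with unit diagonal. For bounded rank, it shows that the cut-set bound is the only obstruction to an arbitrarily large pre-log (Theorem 6).

The results are asymptotic in the number of receivers. The proof in general needs receiver spacings that are doubly exponentially small in the number of receivers served together, and it tolerates only a very small amount of spatially white noise. We do not determine the capacity for independent noises.

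Finally, we credit the ideas on which the code is built. Its first phase is the Schalkwijk–Kailath code [8] in the control form of [9], [1]. Following a transmission by a common description of what went wrong is the method of [2], [10], [11]. Alignment on monomials is due to Cadambe and Jafar [12], and its form for real numbers to Motahari et al. [13]. Tensor product structures like ours appear in storage codes [14]. Our random scaling resembles the averaging in Marstrand's projection theorem [15], and the use of closely spaced sensors to form derivatives is the principle of superdirective arrays [16]. The class of linear feedback codes is that of [7], where the LQG code is proved sum-rate optimal in that class for independent noises of equal variance.

Section II gives the definitions, and Section III recalls the point-to-point LQG code. Section IV constructs the broadcast code. Section V applies it to noise fields and Section VI to noises of finite rank. Section VII concludes.

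## II. Definitions

At time $i$, receiver $j$ observes
$$Y_{ji}=X_i+Z_{ji},\qquad j=1,\dots,k.$$
The real noise vectors are independent of the messages and i.i.d. $\mathrm N(0,K_z)$ in time, and $K_z$ has unit diagonal. The input $X_i$ is a function of the $k$ independent uniform messages and of all past outputs. In particular, the sender knows all past noises. Receiver $j$ estimates message $j$ from its own outputs.

A rate vector is achievable under power constraint $P>0$ if some sequence of codes has vanishing error probability and $\limsup_n \frac1n\sum_{i\le n}\mathsf E X_i^2\le P$. The sum capacity $C(P,K_z)$ is the supremum of the achievable sum rates. Logarithms are natural, and
$$\Gamma(x)=\tfrac12\log(1+x),\qquad \Gamma(P/0)=\infty .$$
The pre-log is $\gamma(K_z)=\limsup_{P\to\infty}C(P,K_z)/\Gamma(P)$. We drop the time index when describing one channel use.

**Definition 1.** The *noise floor* of a set $\mathcal A$ of receivers is
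$$N(\mathcal A)=\inf\Big\{\mathsf E\Big(\sum_{j\in\mathcal A}\lambda_jZ_j\Big)^2:\ \sum_j\lambda_j=1,\ \text{finitely many }\lambda_j\neq0\Big\}.$$

For finite $\mathcal A$ the minimizing combination $\Xi$ is independent of all differences $Z_j-\Xi$, $j\in\mathcal A$. Hence $X+\Xi$ is a sufficient statistic, and the cut-set bound [20] gives
$$\sum_{j\in\mathcal A}R_j\le\Gamma\big(P/N(\mathcal A)\big).\tag{1}$$
The right side is the cooperative capacity of $\mathcal A$.

**Definition 2.** A *noise field* on a connected open set $\Omega\subset\mathbb R^p$ is a centered Gaussian family $\{Z(x)\}_{x\in\Omega}$ with unit variances. A receiver at $x$ has noise $Z(x)$, drawn afresh at each time. Finite sets $\mathcal X_k\subset\Omega$ *become dense* if every nonempty open subset of $\Omega$ meets $\mathcal X_k$ for all large $k$. We write $K_k$ for the covariance matrix of the receivers at $\mathcal X_k$.

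**Definition 3.** A field is *locally determined* if it is infinitely differentiable in mean square near some $x_0\in\Omega$, and every increment $Z(x)-Z(x_0)$, $x\in\Omega$, lies in the closed linear span of the derivatives $\partial^\nu Z(x_0)$, $|\nu|\ge1$.

A field with real analytic covariance function is locally determined. Indeed, $x\mapsto Z(x)$ is then an analytic map into $L^2$. If $V$ is orthogonal to all derivatives of positive order at $x_0$, the analytic function $\mathsf E[VZ(x)]$ is constant, so $V$ is orthogonal to all increments.

## III. LQG Approach: Steering a Virtual Receiver

We first recall the point-to-point code of [8], [9], [1], applied to an output $Y_0=X+\Xi$ that the sender can compute but no receiver needs to observe. Fix $N>0$ and $a=\sqrt{1+P/N}$, so that $\log a=\Gamma(P/N)$. For a sequence $A_1,\dots,A_n$ write
$$\langle A\rangle=-\sum_{i=1}^na^{-i}A_i .$$

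**Lemma 1.** *Let the $\Xi_i$ be i.i.d. and centered with variance at most $N$, and let $\theta\in[0,1]$ be independent of them. Put*
$$S_1=\theta,\qquad X_i=-(a-1/a)S_i,\qquad S_{i+1}=aS_i+Y_{0i}.\tag{2}$$
*Then $\langle Y_0\rangle=\theta-a^{-n}S_{n+1}$, the second moments $\mathsf ES_i^2$ are bounded by a constant depending only on $P$ and $N$, and $\sum_{i\le n}\mathsf EX_i^2\le nP+P/N$.*

*Proof.* The first claim follows by unrolling (2). The closed loop is $S_{i+1}=S_i/a+\Xi_i$, so
$$\mathsf ES_i^2\le a^{-2(i-1)}+\frac{N}{1-a^{-2}}.$$
The energy bound follows because $(a-1/a)^2/(1-a^{-2})=P/N$. ∎

The filter $\langle\cdot\rangle$ is linear, so every receiver can apply it to its own output. It then obtains $\theta$ to high precision, masked by the filtered difference between its output and $Y_0$. The next section removes the masks of many receivers with one short common message.

## IV. Aligned LQG Code: AWGN Broadcast Channel with Feedback

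Fix integers $m,D\ge1$ and a real array $(g_j,h_{jl})$, with $1\le j\le m$ and $1\le l\le D$.

**Definition 4.** Receivers $1,\dots,m$ have a *$(\delta,N)$-representation* with this array if, identically in $X$,
$$\kappa_jY_j=g'_jY_0+\sum_{l=1}^Dh'_{jl}W_l+\tilde Z_j,\qquad j=1,\dots,m,\tag{3}$$
where:

1. the $\kappa_j$ are constants, $|g_j'-g_j|\le\delta$, and $|h'_{jl}-h_{jl}|\le\delta$;
2. $Y_0=X+\Xi$, and each $W_l$ is a constant multiple of $X$ plus a noise term;
3. $\Xi$, the $\tilde Z_j$, and these noise terms are centered and jointly Gaussian with the receivers' noises, with $\mathsf E\Xi^2\le N$ and $\mathsf E\tilde Z_j^2\le\delta^2$.

No bound is placed on the size of the $W_l$.

For each $j$ and each $\alpha=(\alpha_i)_{i\ne j}\in\{1,\dots,D\}^{m-1}$, define
$$v_{j\alpha}=\prod_{i\neq j}h_{i\alpha_i},\qquad f_{j\alpha}=g_jv_{j\alpha}.$$
There are $L=mD^{m-1}$ numbers $f_{j\alpha}$. A family of real numbers is *$Q$-free* if it satisfies no nontrivial linear relation with integer coefficients of absolute value less than $Q$. We call the array $Q$-free if the $f_{j\alpha}$ are.

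**Theorem 1.** *Let $P,N>0$, let $Q\ge16$ be a multiple of $8$, and fix a $Q$-free array. Put*
$$R=\frac{\log(Q/8)}{\dfrac{\log Q}{\Gamma(P/N)}+\dfrac{\log5+(D^2/m)\log(DQ)}{\Gamma(P)}}.\tag{4}$$
*For every $\eta>0$ there is $\delta>0$ with the following property. On any channel in which $m$ receivers have a $(\delta,N)$-representation with this array, these receivers can achieve equal rates with sum at least $R-\eta$.*

As $Q\to\infty$ and then $m\to\infty$ with $D$ fixed, $R$ tends to $\Gamma(P/N)$. The proof uses the following lemma, which packs many symbols into one message point with no Diophantine assumption beyond $Q$-freeness.

**Lemma 2.** *Let $Q$ be even and let $f_1,\dots,f_L$ be $Q$-free. There is a constant $c_0$ such that for every $T\ge1$ there are $\sigma_1,\dots,\sigma_T\in[0,c_0Q^{LT}]$ and a set $\mathcal B\subset\mathbb Z_Q^{LT}$, with $|\mathcal B|\le2\cdot5^{LT}LT\log Q+1$, for which the following holds. Every element of $\mathbb Z_Q^{LT}$ equals $s(\theta)+b$ for some $\theta\in[0,1]$ and $b\in\mathcal B$, where*
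$$s(\theta)=\big(\lfloor Q\sigma_tf_\ell\theta\rfloor\bmod Q\big)_{\ell\le L,\ t\le T}.$$

*Proof.* See Appendix A.

### A. Code Design

Replace every noise term in (3) by its conditional expectation given $Z_1,\dots,Z_m$. This preserves (3) and increases no variance. The sender can now compute $Y_0$ and the $W_l$ after each channel use.

Let $v'_{j\alpha}$ and $f'_{j\alpha}$ be formed from the primed array. For $\beta\in\{1,\dots,D\}^m$ put $\pi_\beta=\prod_ih'_{i\beta_i}$. The alignment rests on the identity
$$v'_{j\alpha}h'_{jl}=\pi_{(\alpha,l)},\tag{5}$$
where $(\alpha,l)$ is $\alpha$ with $l$ inserted in position $j$. The same $D^m$ products therefore serve all $m$ receivers.

Fix $T$, apply Lemma 2 to the $f_{j\alpha}$, and let $n$ be the least integer with $a^n\ge TQ^{LT}$. In one block, receiver $j$ is sent the symbols $M_{j\alpha t}\in\{0,\dots,Q/8-1\}$, for all $\alpha$ and all $t\le T$.

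1. *Message point.* The sender writes $8M=s(\theta)+b$ in $\mathbb Z_Q^{LT}$, with $b\in\mathcal B$.

2. *Steering.* It runs (2) for $n$ channel uses and then stays idle for $\lceil1/N\rceil$ uses. By Lemma 1 the average power is at most $P$.

3. *Keys.* For all $\beta,l,t$ it computes
$$J_{\beta lt}=\lfloor DQ\sigma_t\pi_\beta\langle W_l\rangle\rfloor\bmod DQ .$$
The keys and $b$ are delivered to all $m$ receivers later.

4. *Decoding.* Receiver $j$ forms
$$\xi_{j\alpha t}=Q\sigma_tv'_{j\alpha}\kappa_j\langle Y_j\rangle-\frac1D\sum_{l=1}^DJ_{(\alpha,l)\,l\,t}+b_{j\alpha t}\pmod Q\tag{6}$$
and rounds it to the nearest multiple of $8$ modulo $Q$.

### B. Analysis

*Proof of Theorem 1.* Substitute (3), (5), and Lemma 1 into (6). This gives
$$\xi_{j\alpha t}=8M_{j\alpha t}+e+e'+\Delta_{j\alpha t}\pmod Q.$$
Here $e\in[0,1)$ is the rounding error in $s(\theta)$, $e'\in[0,1)$ is the total rounding error of the $D$ keys, and
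$$\Delta_{j\alpha t}=Q\sigma_t\Big[(f'_{j\alpha}-f_{j\alpha})\theta-f'_{j\alpha}a^{-n}S_{n+1}+v'_{j\alpha}\langle\tilde Z_j\rangle\Big].$$
All symbols are decoded correctly if $\max|\Delta_{j\alpha t}|<2$.

Take $\delta\le1$, so that the $f'_{j\alpha}$ and $v'_{j\alpha}$ are bounded. Since $\sigma_ta^{-n}\le c_0/T$, the middle term is at most a constant times $|S_{n+1}|/T$, simultaneously for all indices. For fixed $T$ the other two terms are $O(\delta)$ in $L^2$, because $\mathsf E\langle\tilde Z_j\rangle^2\le\delta^2/(a^2-1)$. Hence, for large $T$ and then small $\delta$, the block is decoded correctly with probability at least $1-1/T$. Neither choice depends on the $W_l$, the $\kappa_j$, or the channel.

By feedback, the sender knows whether (6) will succeed. Let the *side information* of the block consist of $b$, the keys, a failure flag, and, on failure, all the symbols $M$. With it every receiver recovers its symbols without error. There are $D^{m+1}T=(D^2/m)LT$ keys, so its entropy satisfies
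$$H\le\log|\mathcal B|+\frac{D^2}{m}LT\log(DQ)+\log2+L\log Q=LT\Big[\log5+\frac{D^2}m\log(DQ)+o(1)\Big]$$
as $T\to\infty$.

Send many blocks with independent uniform symbols. Their side informations are i.i.d. Compress them and broadcast the result with a point-to-point code of power $P$. All receivers have the same marginal channel, so in the limit of many blocks this takes $H/\Gamma(P)$ channel uses per block, with vanishing error probability. The sum rate
$$\frac{LT\log(Q/8)}{n+\lceil1/N\rceil+H/\Gamma(P)}$$
is therefore achievable, and it is shared equally. Since $n=LT\log Q/\Gamma(P/N)+O(\log T)$, it exceeds $R-\eta$ for large $T$. ∎

## V. Smooth Noise Fields: Power Gain

We now prove the main result. The idea is that a small cluster of receivers in a smooth field observes, up to a small error, a Taylor polynomial. This is a representation of the form (3).

**Theorem 2.** *Let the noise field be locally determined, for example with real analytic covariance function, and let $\mathcal X_k$ become dense in $\Omega$. Then, for every $P>0$,*
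$$\lim_{k\to\infty}C(P,K_k)=\Gamma\big(P/N(\Omega)\big).$$

*Proof.* The upper bound is (1). If $N(\Omega)=1$, one receiver attains it. Otherwise fix $N$ with $N(\Omega)<N<1$.

*A basis.* Regard $X$ as a formal symbol, and work in the vector space of expressions (constant)$\,\cdot X+$ (noise). Put $Y(x)=X+Z(x)$ and
$$\mathcal E_d=\operatorname{span}\{\partial^\nu Y(x_0):|\nu|\le d\},$$
with $x_0$ as in Definition 3. Every affine combination of the $Z(x)$ is a limit of variables of the form $Z(x_0)$ plus a combination of derivatives at $x_0$. Hence some $\mathcal E_d$ contains an element $Y_0=X+\Xi$ with $\mathsf E\Xi^2<N$. Let $d$ be the least index with $Y_0\in\mathcal E_d$. Then $d\ge1$, because $N<1$.

Choose a basis of $\mathcal E_0$ and extend it successively to $\mathcal E_1,\dots,\mathcal E_d$, including $Y_0$ at the last step. Call the other basis elements $W_1,\dots,W_D$, and let $d_l$ be the step at which $W_l$ is added. The number $D$ is fixed from now on.

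*The expansion.* A derivative of order less than $d_l$ has no $W_l$ component, and one of order less than $d$ has no $Y_0$ component. Taylor's formula therefore gives, uniformly for bounded $u\in\mathbb R^p$,
$$\varepsilon^{-d}Y(x_0+\varepsilon u)=g(u)Y_0+\sum_{l=1}^D\big(h_l(u)+O(\varepsilon)\big)\,\varepsilon^{d_l-d}W_l+\tilde Z_\varepsilon(u).\tag{7}$$
Here $g$ and $h_l$ are homogeneous polynomials of degrees $d$ and $d_l$. The remainder $\tilde Z_\varepsilon(u)$ does not involve $X$ and has $L^2$ norm $O(\varepsilon)$.

The polynomials $g,h_1,\dots,h_D$ are linearly independent. It suffices to check this in each degree $i$. The derivatives of order $i$ span $\mathcal E_i/\mathcal E_{i-1}$ (with $\mathcal E_{-1}=0$), and the basis elements added at step $i$ form a basis of this quotient. So the coefficient matrix of the polynomials of degree $i$ has full rank.

*The array.* Fix $m$. The polynomials
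$$g(u_j)\prod_{i\ne j}h_{\alpha_i}(u_i)$$
in $(u_1,\dots,u_m)$ are distinct tensor products of linearly independent functions, so they are linearly independent. Each nontrivial integer combination of them vanishes only on a null set, and there are countably many such combinations. We can thus choose distinct points $u_1,\dots,u_m$ for which the array $g_j=g(u_j)$, $h_{jl}=h_l(u_j)$ is $Q$-free for every $Q$.

*The receivers.* Fix $Q$ and $\eta$, and take $\delta$ from Theorem 1. By (7) there are $\varepsilon>0$ and disjoint neighborhoods $U_j$ of the $u_j$ such that any receivers at points of $x_0+\varepsilon U_j$, $j=1,\dots,m$, have a $(\delta,N)$-representation. In it, $\kappa_j=\varepsilon^{-d}$ and the masks are $\varepsilon^{d_l-d}W_l$. For all large $k$ the set $\mathcal X_k$ contains such receivers, so
$$\liminf_kC(P,K_k)\ge R-\eta.$$
Now let $\eta\to0$, $Q\to\infty$, $m\to\infty$, and $N\downarrow N(\Omega)$, in this order. ∎

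**Remark 1.** Independent noise at each receiver can be absorbed in $\tilde Z_j$ if its standard deviation is small compared with $\varepsilon^d\delta$. Thus, for large $k$, any fixed rate below the limit survives a sufficiently small amount of spatially white noise.

**Remark 2.** If the field is also stationary, $\Omega$ is a bounded box, and the receivers form a uniform grid, the same limit is reached with equal rates for all receivers. Time-share equally among the translates of the cluster. Every receiver away from the boundary belongs to $m$ translates. The others form a fraction $O(\varepsilon)$ of the grid and can be served one at a time, at a cost that vanishes with $\varepsilon$.

### A. A Necessary Condition

The code uses only a small neighborhood of one point. The next theorem shows that full cooperation is impossible unless such a neighborhood suffices.

**Theorem 3.** *Let $\Omega$ be bounded, and let the noise field and the finite sets $\mathcal X_k$ be arbitrary. Suppose that $\limsup_kC(P,K_k)=\Gamma(P/N(\Omega))$ for some $P>0$. Then there is $x_0\in\overline\Omega$ such that $N(\Omega\cap B)=N(\Omega)$ for every ball $B$ centered at $x_0$.*

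*Proof.* Put $N_0=N(\Omega)$ and suppose there is no such point. By compactness there are $q$ and $N_1>N_0$, independent of $k$, such that the receivers split into at most $q$ groups with floors at least $N_1$. If $N_0=0$, then (1) gives $C(P,K_k)\le q\Gamma(P/N_1)<\infty$, a contradiction.

Let $N_0>0$. Take an achievable rate vector with sum $R_\Sigma$ and a group whose rates add up to $R'\ge R_\Sigma/q$. Merge this group into one receiver, and let a second receiver see all outputs and decode the remaining messages.

Their sufficient statistics are $X+\Xi+V$ and $X+\Xi$, where $V$ is a combination of noise differences and is independent of $\Xi$. The noise differences orthogonal to $V$, which include those within the group, are independent of $(\Xi,V)$. They amount to common randomness, which does not enlarge the capacity region. What remains is a physically degraded Gaussian BC with feedback. Its outer bound [4], [3], which decreases in both noise variances, gives some $\zeta\in[0,1]$ with
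$$R'\le\frac12\log\frac{P+N_1}{\zeta P+N_1},\qquad R_\Sigma-R'\le\Gamma(\zeta P/N_0).$$

If $R_\Sigma\ge\Gamma(P/N_0)/2$, the first inequality forces $\zeta\le\zeta_0$ for some $\zeta_0<1$ independent of $k$. On $[0,\zeta_0]$ the sum of the two right sides is continuous and strictly smaller than $\Gamma(P/N_0)$, because $N_1>N_0$. So $C(P,K_k)$ stays bounded away from $\Gamma(P/N_0)$, again a contradiction. ∎

### B. Stationary Fields

Let the field be stationary on $\mathbb R^p$ with spectral measure $\mu$. Then $\rho=\mu(\{0\})$ is the variance of its spatially constant component.

**Theorem 4.** *Let $\mathcal X_k$ become dense in $\Omega$, and let $P>0$.*

1. *If the covariance function is real analytic, then $N(\Omega)=\rho$ and $C(P,K_k)\to\Gamma(P/\rho)$.*

2. *Let $\Omega\subset\mathbb R$ be a bounded interval, and let $\mu=\rho\delta_0+S(\omega)\,d\omega$ with $S(\omega)=e^{-2\psi(|\omega|)}$. Assume that $\psi$ is finite and nondecreasing, and convex as a function of $\log\omega$ for $\omega\ge1$. If*
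$$\int_1^\infty\frac{\psi(\omega)}{\omega^2}\,d\omega=\infty,\tag{8}$$
*then $N(\Omega)=\rho$ and $C(P,K_k)\to\Gamma(P/\rho)$. If the integral converges, then $N(\Omega)>\rho$ and*
$$\limsup_kC(P,K_k)<\Gamma\big(P/N(\Omega)\big)<\infty .$$

*Proof.* See Appendix B.

**Example 1.** For the covariance $\rho+(1-\rho)e^{-|x-y|^2}$, $0\le\rho<1$, every $K_k$ is nonsingular and has pre-log one. Yet the sum capacity tends to $\Gamma(P/\rho)$, as if the fluctuating part of the noise were absent.

For $\rho=0$ and $S(\omega)\propto e^{-|\omega|^\varkappa}$ on a bounded interval, the sum capacity at fixed power tends to infinity if $\varkappa\ge1$. It stays bounded if $0<\varkappa<1$, although the field is infinitely differentiable in both cases.

### C. Comparison with Linear Feedback Codes

In a *linear feedback code* [7], $X_i$ is an arbitrary function of the messages plus a fixed linear combination of past outputs. The decoders are arbitrary. The codes of [1], [3], [6] are of this type.

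**Theorem 5.** *For every $k$ and every real $K_z$ with unit diagonal, the sum rate of linear feedback codes is at most $\log(1+P)$.*

Such codes therefore miss the limit in Theorem 2 whenever $N(\Omega)<1/(2+P)$, and by an unbounded factor when $N(\Omega)=0$.

*Proof.* Write the $n$ noises of receiver $j$ as $\sum_{l=1}^rh_{jl}V_l$, where the $V_l$ are independent $\mathrm N(0,I_n)$ vectors and $\sum_lh_{jl}^2=1$. The input vector is $U+\sum_lF_lV_l$, where $U$ depends only on the messages and the $F_l$ are strictly lower triangular. Put
$$nP_1=\mathsf E\|U\|^2,\qquad nP_2=\sum_l\operatorname{tr}F_lF_l^T,$$
so that $P_1+P_2\le P+o(1)$.

Receiver $j$ sees $U$ in Gaussian noise of covariance $A_jA_j^T$, where $A_j$ is the block row with entries $h_{jl}I+F_l$. Let $B_j$ be the block column with entries $h_{jl}I-F_l$. Then
$$A_jB_j=I-\sum_lF_l^2=:\Phi,\qquad B_j^TB_j\preceq2\Big(I+\sum_lF_l^TF_l\Big)=:G .$$
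Neither $\Phi$ nor $G$ depends on $j$, and $\det\Phi=1$. Since $B_jG^{-1}B_j^T\preceq I$,
$$A_jA_j^T\succeq\Phi G^{-1}\Phi^T=:\Sigma,\qquad\det\Sigma=1/\det G .$$

A single receiver that sees $U$ in noise of covariance $\Sigma$ can thus simulate each decoder by adding noise. Its error probability is at most $k$ times that of the code. With $K_U=\mathsf E[UU^T]$, Fano's inequality gives
$$n\sum_jR_j\le\tfrac12\log\big[\det(K_U+\Sigma)\det G\big]+o(n).$$

Also $\Phi=AB$, where $A=[I,-F_1,\dots,-F_r]$ and $B$ is the block column $(I,F_1,\dots,F_r)$. As $G=2B^TB$, we have $\Sigma\preceq\frac12AA^T$. The arithmetic–geometric mean inequality now gives
$$\det(K_U+\Sigma)\det G\le\det(2K_U+AA^T)\det(B^TB)\le(1+2P_1+P_2)^n(1+P_2)^n .$$
The right side is at most $(1+P_1+P_2)^{2n}$, which proves the claim. ∎

## VI. Noises of Finite Rank: Pre-Log Gain

When the noises span a finite-dimensional space, the representation (3) is exact, and the receivers need be neither dense nor generic.

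For $K_z$ of rank $r$, write $Z_j=h_j\cdot V$ with $h_j\in\mathbb R^r$ and $V\sim\mathrm N(0,I_r)$. A set of receivers has positive floor exactly when its vectors $h_j$ lie on an affine hyperplane missing the origin. Let $\tau(K_z)$ be the least number of such hyperplanes that cover all the $h_j$. Since $r$ linearly independent vectors lie on one of them, $\tau(K_z)\le k-r+1$.

**Theorem 6.**

1. *For every real $K_z$ with unit diagonal, $\gamma(K_z)\le\tau(K_z)$. Conversely, if $K_z$ has rank $r$ and $\log_2\tau(K_z)\ge(r+1)^{2m+3}$ for a positive integer $m$, then*
$$C(P,K_z)\ge\frac m{5r^2}\,\Gamma(P)\quad\text{for all }P>0.$$
*Hence a family of such matrices of bounded rank has bounded pre-log if and only if $\tau$ is bounded on it.*

2. *Let $Z_1,Z_2,\dots$ be unit-variance noises with finite-dimensional affine span and floor $N_0$. Suppose they are not covered by finitely many proper affine subspaces of that span. Then, for every $P>0$, the sum capacity of the first $k$ receivers tends to $\Gamma(P/N_0)$.*

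The proof makes use of the following selection lemma.

**Lemma 3.** *Let $Q\ge2$, and suppose $\mathcal H\subset\mathbb R^D$ cannot be covered by $(2Q)^{(D+1)^m}$ affine hyperplanes. Then there are distinct $h_1,\dots,h_m\in\mathcal H$ for which the array with $g_j=1$ is $Q$-free.*

*Proof.* Put $h_{i0}=1$. We choose the points in turn so that, for each $j$, the $(D+1)^j$ products $\prod_{i\le j}h_{i\beta_i}$, $\beta\in\{0,\dots,D\}^j$, are $Q$-free. This is trivial for $j=0$.

A relation at step $j$ has the form $c_0+\sum_lc_lh_{jl}=0$, where each $c_l$ is an integer combination of the products from step $j-1$. If the relation is nontrivial, some $c_l$ is nonzero by induction. It then excludes at most a hyperplane of choices for $h_j$. There are fewer than $(2Q)^{(D+1)^m}$ possible relations, so some point of $\mathcal H$ avoids them all.

The $f_{j\alpha}$ are among the final products. Two equal points would give a relation, so the points are distinct. ∎

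*Proof of Theorem 6.* The upper bounds follow from (1).

For part 2, let $D$ be the dimension of the affine span. The case $D=0$ is trivial. Otherwise write $Z_j=\Xi+\sum_lh_{jl}W_l$, where $\Xi$ is the element of least variance in the span and the $W_l$ are a basis for its directions. This is a $(0,N)$-representation for every $N>N_0$. Lemma 3 applies for all $m$ and $Q$, and Theorem 1 gives the claim.

For part 1 we may assume $m>5r^2$, since one receiver achieves $\Gamma(P)$. Put $Q=2^{m+3}$ and $B=(2Q)^{(r+1)^m}$.

Suppose that, in every nonzero linear subspace of $\mathbb R^r$, the $h_j$ lying in it can be covered by $B$ affine hyperplanes of that subspace. Each such hyperplane either misses the origin or is a smaller linear subspace, and no $h_j$ is zero. Induction on the dimension then gives
$$\log_2\tau(K_z)\le r\log_2B=r(m+4)(r+1)^m<(r+1)^{2m+3},$$
contrary to the hypothesis.

So Lemma 3 applies in some subspace of dimension $D\le r$. The selected receivers have an exact representation with $\Xi=0$. Letting $N\to0$ in (4), and using $m\ge\log_2(8D)$, we obtain
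$$\frac{C(P,K_z)}{\Gamma(P)}\ge\frac{m\log2}{\log5+(D^2/m)\big(m\log2+\log(8D)\big)}\ge\frac m{5r^2}.\qquad∎$$

**Example 2.** Let $V_0,V_1,V_2$ be independent standard Gaussians, let $0\le\rho<1$, and put
$$Z_j=\sqrt\rho\,V_0+\sqrt{1-\rho}\,(V_1\cos\varphi_j+V_2\sin\varphi_j).$$
This is a common noise plus one interferer received with different phases. A line meets a circle in at most two points. So for *every* sequence of phases that are distinct modulo $2\pi$, the sum capacity tends to $\Gamma(P/\rho)$.

If $\rho=0$, any $k$ distinct phases give $\tau\ge k/2$, and the pre-log tends to infinity with $k$. This includes equally spaced phases, the real counterpart of the circulant matrix in [1]. By Theorem 5, the pre-log of linear feedback codes never exceeds two on these channels.

## VII. Conclusion

We have combined the LQG code for a virtual receiver with an alignment of the noise masks of many real receivers. For dense receivers in an analytic field, the resulting code approaches the cooperative capacity at every power. For stationary fields on an interval with regularly decaying spectrum, Krein's condition is necessary and sufficient for this.

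Three questions remain open here. The first is the true rate of convergence in the number of receivers. The second is the value of the limit for rough fields, such as the Ornstein–Uhlenbeck field. The third is the worst-case growth of the pre-log with $\tau$, which for fixed rank lies between the orders $\log\log\tau$ and $\tau$.

## Appendix A: Proof of Lemma 2

Write $\|y\|$ for the distance from $y$ to the nearest integer. Let $p(A)$ be the fraction of $y\in[0,A]$ such that $\|f_\ell y\|<1/Q$ for all $\ell$. The Fejér kernel
$$\mathcal F(y)=\sum_{|q|<Q/2}\Big(1-\frac{2|q|}Q\Big)e^{2\pi\mathrm iqy}=\frac{2\sin^2(\pi Qy/2)}{Q\sin^2(\pi y)}$$
is nonnegative, and it is at least $2Q/\pi^2$ when $\|y\|\le1/Q$. By $Q$-freeness, the average of $\prod_\ell\mathcal F(f_\ell y)$ over $[0,A]$ tends to one as $A\to\infty$. Since $\pi^2/2<5$, there is $A_0>0$ with
$$p(A)\le(5/Q)^L\quad\text{for all }A\ge A_0 .$$

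Put $c_0=2A_0$ and $\Lambda=c_0Q^{LT}$. Draw $\sigma_1,\dots,\sigma_T$ uniformly from $[0,\Lambda]$ and $\theta,\theta'$ uniformly from $[0,1]$, all independently. If $s(\theta)=s(\theta')$, then $\|\sigma_tf_\ell(\theta-\theta')\|<1/Q$ for all $\ell$ and $t$. Therefore
$$\mathsf P\{s(\theta)=s(\theta')\}\le\mathsf E\,p\big(\Lambda|\theta-\theta'|\big)^T\le\frac{2A_0}\Lambda+(5/Q)^{LT}\le2(5/Q)^{LT}.$$

Fix scalings for which this bound holds. The number of values of $s$ is at least the reciprocal of the collision probability. So the range of $s$ has density at least $w=\frac12 5^{-LT}$ in $\mathbb Z_Q^{LT}$.

Finally, draw $\lceil w^{-1}LT\log Q\rceil$ independent uniform shifts. A given element is missed by all the shifted ranges with probability less than $Q^{-LT}$. By the union bound, some choice of shifts covers the whole group. ∎

## Appendix B: Proof of Theorem 4

An affine combination $\sum_j\lambda_jZ(x_j)$ has variance $\int|\hat\lambda|^2d\mu\ge\rho$, where $\hat\lambda(\omega)=\sum_j\lambda_je^{\mathrm i\omega\cdot x_j}$. Averages over large cubes have variance tending to $\rho$. Hence $N(\mathbb R^p)=\rho$.

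Suppose all increments on $\mathbb R^p$ lie in the closed span of the derivatives of positive order at some $x_0\in\Omega$. These derivatives are limits of combinations of increments within $\Omega$. So $N(\Omega)=\rho$, and Theorem 2 applies. This proves part 1.

*Part 2, divergent integral.* It remains to verify the same spanning property. The convex function $\phi(u)=\psi(e^u)$ has unbounded slope, since otherwise (8) would fail. Thus
$$M_n=\sup_{\omega\ge1}\omega^ne^{-\psi(\omega)}$$
is finite, nondecreasing, and log-convex in $n$. Moreover $\int\omega^{2n}S\,d\omega\le1+2M_{n+1}^2$, so the field is infinitely differentiable.

Let $V$ be orthogonal to all derivatives of positive order at $x_0$, and put $G(x)=\mathsf E[VZ'(x)]$. Then $|G^{(n)}|\le cM_{n+2}$ on $\mathbb R$ for a constant $c$, and every $G^{(n)}$ vanishes at $x_0$. By the Denjoy–Carleman theorem [18, Theorem 19.11], such a function is identically zero if
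$$\int_1^\infty\frac{\log\sup_{n\ge0}\big(\omega^n/M_{n+2}\big)}{\omega^2}\,d\omega=\infty .\tag{9}$$

For large $u=\log\omega$, let $\varsigma\ge2$ be a subgradient of $\phi$ at $u$, and take $n+2=\lfloor\varsigma\rfloor$. Convexity gives $\log M_{n+2}\le\varsigma u-\phi(u)$. The numerator in (9) is therefore at least $\psi(\omega)-3\log\omega$, and (8) implies (9). So $G=0$, and $V$ is orthogonal to all increments, as required.

*Part 2, convergent integral.* We use a classical construction [19]. Since $S$ is integrable, $\psi\to\infty$. For $n\ge1$ put $\omega_n=\inf\{\omega\ge1:\psi(\omega)\ge n\}$. Then
$$\sum_n\frac1{\omega_n}\le\int_1^\infty\frac{\max\{\psi(\omega),0\}}{\omega^2}\,d\omega<\infty .$$
The sum of independent uniform variables on $[-e/\omega_n,e/\omega_n]$ thus has a compactly supported density. For $|\omega|\ge1$, at least $\psi(|\omega|)-1$ factors of its characteristic function have modulus at most $1/e$. The characteristic function is therefore $O(\sqrt{S(\omega)})$.

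Convolve this density with the indicator of a long interval. The result equals one on $\Omega$ and has the form $\int F(\omega)e^{\mathrm i\omega x}d\omega$, with $|F|\le c\sqrt S/(1+|\omega|)$. For every affine combination supported in $\Omega$,
$$1=\Big|\int F\hat\lambda\,d\omega\Big|^2\le\int\frac{|F|^2}S\,d\omega\int|\hat\lambda|^2S\,d\omega ,$$
and the first factor on the right is finite. Hence $N(\Omega)>\rho$.

Suppose now that $\limsup_kC(P,K_k)=\Gamma(P/N(\Omega))$. By Theorem 3, some subinterval of less than half the length of $\Omega$ has floor $N(\Omega)$. By stationarity, so does each of its translates inside $\Omega$.

The closed affine span of the field on $\Omega$ has a unique element $\Xi$ of least variance. It must also be the least element for each of these translates. Therefore $\Xi$ is invariant under small spatial shifts, and hence under all shifts. Its spectral representation is then supported at $\omega=0$, where every element of the affine span has $\hat\lambda(0)=1$. This gives $N(\Omega)=\rho$, a contradiction. ∎
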